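\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ext}{{\textstyle\bigwedge}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}

\title{A Phase Transition for the Expected Number of Linear Regions of Graph Convolutional Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The maximal number of linear regions of a ReLU network grows exponentially with depth, while its expectation at initialization is small for fully connected networks. Chen, Wang and Xiong asked for the expected number of regions of multi-layer graph convolutional networks (GCNs). We show that it has a phase transition in the width. Take a He-initialized GCN with $N$ channels on a $\Delta$-regular Ramanujan graph with $D$ nodes, and count regions in a cube. If $N\gtrsim D/\Delta$, the expectation is bounded uniformly in the depth $L$. If $1\ll N\lesssim D/\Delta$, it grows like $\exp\bigl(\Theta(LD\log\min\{N,D/(\Delta N)\})\bigr)$. For a larger class of graphs, including all bounded-degree expanders, the critical width is the squared Frobenius norm of the normalized adjacency matrix, up to constant factors. On large graphs of bounded degree, the expected and maximal numbers have the same growth rate to leading order. Weight sharing alone can therefore make the average number of regions exponential in depth, and sufficient width prevents this.
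\end{abstract}

\section{Introduction}

Graph convolutional networks (GCNs) \cite{kw} alternate two operations: they average features along the edges of a graph, and they apply the same small ReLU layer at every node. The result is a piecewise linear function, and its number of linear regions is a standard measure of expressivity. In this paper we determine when the expected number of regions of a random GCN grows exponentially with depth.

\paragraph{Maximum and Expected Numbers of Linear Regions}
Suitably chosen weights give exponentially many regions in the depth \cite{mpcb,telgarsky,serra}. Hanin and Rolnick \cite{hr1,hr2} showed that random weights behave differently. Under moment assumptions on the gradients, the expected number of regions per unit volume is polynomial in the number of neurons. Chen, Wang and Xiong \cite{cwx} studied GCNs. They found that the mean equals the maximum for one layer, and they gave exponential bounds on the maximum for several layers. Pointing to \cite{hr2}, they posed the expected number for multi-layer GCNs as an open problem.

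\paragraph{Activation Patterns under Weight Sharing}
The theorem of \cite{hr2} excludes tied weights, and its proof uses a separate random bias for each neuron. In a GCN, one bias and one weight vector serve all nodes. Two effects then compete. A rare choice of weights that folds the feature space folds it at all nodes at once, so its probability is paid once and its benefit is multiplied over the graph. On the other hand, aggregation contracts the differences between nodes, and weights large enough to undo this contraction become less likely as the width grows. We locate the width at which the two effects balance.

\paragraph{Contributions}
Let $\hat A$ be the normalized adjacency matrix and let $N$ be the width.
\begin{itemize}
\item We prove a phase transition at $N=\Theta(\|\hat A\|_F^2)$ for a class of graphs containing all bounded-degree expanders and Ramanujan graphs of every degree. Above it, the expected number of regions in a cube is bounded in depth. Below it, for widths exceeding a constant, the expectation is exponential in depth, and we find the order of the exponent (Theorem~\ref{thm:main}).
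\item We give upper and lower bounds on the expectation that hold for every graph (Theorems~\ref{thm:upper} and~\ref{thm:lower}). To our knowledge, the only previous upper bound for multi-layer GCNs was the one for the maximum.
\item We show that on large bounded-degree graphs the expected and maximal numbers grow at the same rate to leading order (Theorem~\ref{thm:max}). For fully connected networks, in contrast, the expectation is bounded in depth at every width.
\end{itemize}

\section{Preliminary}

Let $G$ be a graph with $D$ nodes and adjacency matrix $A$. Put $\hat A=M^{-1/2}(I+A)M^{-1/2}$, where $M$ is the degree matrix of $I+A$. The absolute values of the eigenvalues of $\hat A$ are written $1=\lambda_1\ge\lambda_2\ge\dots\ge\lambda_D$. We set $\lambda=\lambda_2$, with $\lambda=0$ if $D=1$. Then $\lambda<1$ exactly when $G$ is connected. Let
\[
D^*=\rank\hat A,\qquad F=\|\hat A\|_F^2=\sum_i\lambda_i^2 .
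\]
We have $1\le F\le D^*$. If all degrees are at most $\Delta$, then $F\ge D/(\Delta+1)$, with equality for $\Delta$-regular graphs.

A GCN with $N_0$ input features, width $N$ and depth $L$ maps $X^{(0)}\in\R^{D\times N_0}$ to
\[
Z^{(l)}=\hat AX^{(l-1)}W_l+\one b_l^\top,\qquad X^{(l)}=\sigma(Z^{(l)})\in\R^{D\times N},\qquad 1\le l\le L,
\]
where $\sigma(y)=\max\{y,0\}$ acts entrywise. A \emph{neuron} is an entry of some $Z^{(l)}$, and a \emph{channel} is a column. The input space has dimension $d=DN_0$. The network sees the input only through $\hat AX^{(0)}$, which ranges over a space of dimension
\[
k=D^*N_0 .
\]

All parameters are independent centered Gaussians. The weights follow He initialization \cite{he}: their variance is $2/N_0$ in $W_1$ and $2/N$ in $W_l$ for $l\ge2$. The biases have variance $1$. We fix $s>0$ and let $\Omega_s=[-s,s]^{D\times N_0}$. By homogeneity, using another positive bias variance is the same as changing $s$.

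\begin{definition}[Linear Regions and Growth Rates]
As in \cite{cwx}, a linear region is a nonempty set of inputs obtained by prescribing a strict sign for every neuron. Let $R_L$ be the number of linear regions meeting $\Omega_s$. Let $R_L^{\max}$ be the largest number of linear regions in the whole input space over all parameters. With $G,N_0,N,s$ fixed, put
\[
\underline h=\liminf_{L\to\infty}\frac{\log\E R_L}{L},\qquad
\overline h=\limsup_{L\to\infty}\frac{\log\E R_L}{L},\qquad
h_{\max}=\limsup_{L\to\infty}\frac{\log R_L^{\max}}{L}.
\]
\end{definition}

Within a region of the earlier layers, a new layer is an arrangement of at most $DN$ hyperplanes in dimension $k$. The usual count of cells \cite{zaslavsky} therefore gives
\begin{equation}\label{eq:trivial}
\overline h\le h_{\max}\le\log\sum_{i\le k}\binom{DN}{i}\le k\log\frac1y+yDN\qquad\text{for all }0<y\le1 .
\end{equation}
We write $\preceq$ for the positive semidefinite (PSD) order. Proofs are in the appendix.

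\section{Expected Number of Linear Regions for Multi-Layer GCNs}

Our main result concerns graphs that have a spectral gap and whose second eigenvalue is at most a constant times the root mean square eigenvalue $\sqrt{F/D}$.

\begin{theorem}[Phase transition]\label{thm:main}
For $a\ge1$, $\gamma\in(0,1)$ and $N_0\ge1$ there is a constant $C=C(a,\gamma,N_0)$ such that the following holds for all $s>0$ and all graphs with $\lambda^2\le aF/D$ and $\lambda^2\le1-\gamma$.

(i) If $N\ge CF$, then $\sup_L\E R_L<\infty$.

(ii) If $C\le N\le F/C$, then
\[
\frac{D}{C}\log\min\Bigl\{N,\frac FN\Bigr\}\le\underline h\le\overline h\le CD\log\min\Bigl\{N,\frac FN\Bigr\}.
\]
The lower bound in (ii) needs only $\lambda^2\le aF/D$, and holds with $C$ depending on $a$ alone. If also $\lambda\le1/23$, the same is true of (i).
\end{theorem}

Every graph of maximum degree $\Delta$ satisfies the first hypothesis with $a=\Delta+1$. By a Ramanujan graph we mean a $\Delta$-regular graph, $\Delta\ge3$, in which all adjacency eigenvalues except one have modulus at most $2\sqrt{\Delta-1}$. For such a graph
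\[
\lambda^2\le\frac{(1+2\sqrt{\Delta-1})^2}{(\Delta+1)^2}\le\frac{5\Delta}{(\Delta+1)^2},
\]
so $a=5$ and $\gamma=1/16$ work for all $D$ and $\Delta$. The critical width is then $\Theta(D/\Delta)$. For large $\Delta$, its order does not depend on the number of input features. Table~\ref{tab} collects some examples.

\begin{table}[ht]
\centering
\caption{Consequences of Theorems~\ref{thm:main} and~\ref{thm:upper} for fixed $N_0$. In the bounded-degree rows, $C$ also depends on the degree bound, and in the first row on the spectral gap.}\label{tab}
\vspace{2mm}
\begin{tabular}{l|cc}
\toprule
Graph & $\E R_L$ exponential in $L$ & $\E R_L$ bounded in $L$\\
\midrule
Bounded-degree expander & $C\le N\le D/C$ & $N\ge CD$\\
$\Delta$-regular Ramanujan & $C\le N\le D/(C\Delta)$ & $N\ge CD/\Delta$\\
Connected, bounded degree & $C\le N\le D/C$ & $N\ge CD/(1-\lambda)$\\
Complete & never & always\\
\bottomrule
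\end{tabular}
\end{table}

\begin{remark}\label{rem:dead}
Call a layer $l\ge2$ \emph{dead} if all its weights and biases are negative. Its output is then identically zero, and later layers create no regions. At fixed width an infinite sequence of layers almost surely contains a dead one (compare \cite{lu}), so $\sup_LR_L$ is almost surely finite in both phases. The exponential mean in (ii) is thus carried by rare initializations. Theorem~\ref{thm:lower} gives a lower bound on their probability.
\end{remark}

\section{Bounds of the Expected Number of Linear Regions for General Graphs}

\subsection{Upper Bound}

If $\lambda\le1/23$ and $N\ge64\,i\lambda_i^2$ for all $i\ge2$, put $\vartheta=1$. Otherwise put
\[
\vartheta=\max\bigl\{1,\ \lambda^2(1+100k/N)\bigr\}.
\]

\begin{theorem}\label{thm:upper}
For every graph and all $N_0,N,L,s$,
\begin{equation}\label{eq:upper}
\E R_L\le e\,2^{d}\Bigl(1+4^{D+1}s^2kN^3L^3\vartheta^L\Bigr)^{k/2}.
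\end{equation}
If $\vartheta=1$, then moreover $\sup_L\E R_L<\infty$. This is the case whenever $G$ is connected and $N\ge100k\lambda^2/(1-\lambda^2)$.
\end{theorem}

To state the lemmas behind this theorem, let $\chi=(\chi^1,\dots,\chi^L)$ with $\chi^l\in\{0,1\}^{D\times N}$ be a \emph{mask}. Replace $\sigma$ in layer $l$ by entrywise multiplication with $\chi^l$. This defines affine functions $Z_\chi^{(l)}$ and $X_\chi^{(l)}$ of the input $x\in\R^d$. Let $P_l$ and $Q_l$ be the $d\times d$ Gram matrices $J^\top J$ of their respective Jacobians $J$. These matrices depend on $\chi$, and $Q_l\preceq P_l$.

Fix $\varepsilon>0$. We call $\chi^l$ \emph{consistent} at $x$ if $Z_\chi^{(l)}(x)\ge-\varepsilon$ wherever $\chi^l=1$, and $Z_\chi^{(l)}(x)\le\varepsilon$ wherever $\chi^l=0$. Let $\mathcal M(x)$ be the set of masks that are consistent at $x$ in every layer, and put $\kappa=(s/\varepsilon)^2$.

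\begin{lemma}\label{lem:volume}
For all parameters,
\[
R_L\le(2s)^{-d}\int_{\Omega_{2s}}\sum_{\chi\in\mathcal M(x)}\det\Bigl(I+\kappa\sum_{l=1}^LP_l\Bigr)^{1/2}dx .
\]
\end{lemma}

\begin{lemma}\label{lem:wishart}
Let $\Sigma=\sum_{j=1}^N\xi_jw_jw_j^\top$, where the $w_j\in\R^N$ are centered Gaussians with covariance $\frac2NI$, the $\xi_j$ are uniform on $\{0,1\}$, and all are independent. If $B\in\R^{d\times d}$ is positive definite and $J\in\R^{DN\times d}$ has rank at most $k$, then
\[
\E\det\bigl(B+J^\top(\hat A^2\otimes\Sigma)J\bigr)\le\det(B+\vartheta J^\top J).
\]
\end{lemma}

\begin{lemma}\label{lem:step}
Fix $x$, an integer $l\ge1$, and the parameters and masks of layers $1,\dots,l$. For positive definite $B$ and $\alpha\ge0$,
\[
\E\sum_{\chi^{l+1}}\det(B+\kappa P_{l+1}+\alpha Q_{l+1})\le(1+2^D\varepsilon)^N\det\bigl(B+\vartheta(2\kappa+\alpha)Q_l\bigr).
\]
Here the sum is over the $\chi^{l+1}$ consistent at $x$, and the expectation is over $W_{l+1}$ and $b_{l+1}$.
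\end{lemma}

\noindent\textbf{Outline for the proof of Theorem~\ref{thm:upper}.}
Lemma~\ref{lem:volume} reduces the count to a determinant at a single input. It requires no joint density for the neurons of a channel, which is important because these neurons become nearly dependent as features are smoothed. The mask of a channel varies over the nodes and depends on the weights. Lemma~\ref{lem:step} shows that, for determinants, it is dominated by one fair coin that switches the channel on or off at all nodes together. Lemma~\ref{lem:wishart} handles the resulting linear network. The top eigenvector of $\hat A$ contributes no growth in expectation, and the growth from the other eigenvectors is absorbed by the spectral gap when $N$ is large.

\subsection{Lower Bound}

\begin{theorem}\label{thm:lower}
There is an absolute constant $C_0$ with the following property. Let $m\le D^*$, $r\le N_0$ and $p$ be positive integers with $r(4p+2)\le N$, and put
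\[
\Gamma=C_0\Bigl(\frac{p^4N}{\lambda_m^2}+rp^2\log\frac{DN}{\lambda_m}\Bigr).
\]
Then for some $c>0$ independent of $L$, and all $L\ge1$,
\[
\PP\Bigl(R_L\ge c\,(p^m/72^D)^{rL}\Bigr)\ge c\,e^{-r\Gamma L}.
\]
In particular, $\underline h\ge r(m\log p-D\log72-\Gamma)$.
\end{theorem}

The usual folding argument \cite{mpcb,telgarsky} maps every small cell onto a whole cube. Here $\hat A$ is applied after each fold, and it may be singular or badly conditioned. Compensating for its smallest eigenvalues would require weights that are far too unlikely. We replace the covering property by the following counting lemma.

\begin{lemma}\label{lem:digits}
Let $p$ be a positive integer, and let $T\in\R^{D\times D}$ be symmetric with at least $m$ eigenvalues of modulus at least $p$. Call $(n_1,\dots,n_L)$, with $n_l\in\{-p,\dots,p\}^D$, \emph{admissible} if there are $z_0,\dots,z_L\in[-\frac18,\frac18]^D$ such that
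\[
Tz_{l-1}=n_l+z_l\qquad(1\le l\le L).
\]
There are at least $(16\sqrt D)^{-D}(p^m/72^D)^L$ admissible sequences.
\end{lemma}

\noindent\textbf{Outline for the proof of Theorem~\ref{thm:lower}.}
We take $T=K\hat A$ with $K$ of order $p/\lambda_m$. A triangle wave built from $4p+2$ channels sends $n_l+z_l$ to $z_l$, so a GCN can follow each admissible sequence, and different sequences have different activation patterns. A shadowing argument shows that all these patterns survive a perturbation of the parameters whose size is independent of $L$. The term $p^4N/\lambda_m^2$ is the Gaussian cost of $O(p^2)$ weights of size $K$.

\section{Expressivity Comparison of Different Network Architectures}

\subsection{Random GCNs vs Optimal GCNs}

For one layer, the mean and the maximum coincide \cite{cwx}. On large sparse graphs, this persists to leading order at the level of growth rates. No expansion is needed.

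\begin{theorem}\label{thm:max}
Fix $\Delta$, $N_0$ and $N\ge12N_0$. Every graph of maximum degree at most $\Delta$ with sufficiently many nodes satisfies
\[
k\log\frac N{N_0}-\bigl(8+\log(\Delta+1)\bigr)DN_0\le\underline h\le h_{\max}\le k\log\frac N{N_0}+DN_0 .
\]
\end{theorem}

Since $k\ge DN_0/(\Delta+1)$, the ratio $\underline h/h_{\max}$ tends to $1$ when first $D\to\infty$ and then $N\to\infty$.

\subsection{Wide GCNs vs Narrow GCNs}

The event in Theorem~\ref{thm:lower} has positive probability. Taking $m=D^*$, $r=N_0$ and $p=\lfloor N/(6N_0)\rfloor$ therefore gives $h_{\max}\ge k\log(N/N_0)-7DN_0$ for every graph and all $N\ge6N_0$. This has the same leading term as the lower bound stated in \cite{cwx}, and it tends to infinity with $N$. The mean behaves differently. On the graphs of Theorem~\ref{thm:main} with $F$ large, its growth rate reaches order $D\log F$ at $N\approx\sqrt F$, and is zero once $N\ge CF$.

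\subsection{GCNs vs Fully Connected NNs}

A GCN is a fully connected network with $DN_0$ inputs and width $DN$ whose parameters are confined to a linear subspace. The unrestricted network is itself a GCN on a single node, so it has $\vartheta=1$. By Theorem~\ref{thm:upper}, its expected number of regions in a cube under He initialization is bounded in depth. In the range of Theorem~\ref{thm:main}(ii), the GCN thus has exponentially more regions on average than the fully connected network with the same neurons, although it has $D^2$ times fewer weights.

\section{Related Work}

\paragraph{Linear Regions}
Maximal numbers of regions under weight sharing were studied for CNNs in \cite{xiong}, for one-layer graph and simplicial networks in \cite{bodnar}, for GCNs in \cite{cwx}, and for general ReLU message passing networks in \cite{pham}. The average-case results of \cite{hr1,hr2} were extended to maxout units in \cite{tseran} and to other piecewise linear activations in \cite{goujon}. They give polynomial bounds for networks without weight sharing. The regions counted here are called activation regions in \cite{hr2}.

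\paragraph{Jacobians and Oversmoothing}
For a fully connected network at one input, sign symmetry replaces the ReLU masks by independent coins exactly \cite{hn}. Lemma~\ref{lem:step} is a version of this idea for tied weights, where the identity becomes an inequality. Hanin, Jeong and Rolnick \cite{hjr} bounded the second moment of volume distortion in fully connected networks, which is essentially the case $D=1$ of Lemma~\ref{lem:wishart}. The contraction caused by $\hat A$ is the subject of the oversmoothing literature \cite{oono,dh}. In particular, \cite{dh} controls mean squared activations and gradients of random ReLU GNNs. Counting regions requires control of volumes of every dimension up to $k$, and this is where the critical width enters.

\paragraph{Tools from Other Fields}
Lemma~\ref{lem:volume} is modeled on bounds for topological entropy by exterior powers of the derivative \cite{przytycki}. Lemma~\ref{lem:digits} uses the pigeonhole-and-difference argument of the geometry of numbers \cite{cassels}. The perturbation step in Theorem~\ref{thm:lower} is a form of hyperbolic shadowing \cite{bowen}. The integrality argument in Theorem~\ref{thm:max} is due to L\"uck \cite{luck}.

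\section{Discussion}

On the expanders considered here, the expected number of linear regions of a deep GCN is decided by comparing its width with $\|\hat A\|_F^2$. Three questions remain open. 1) We locate the transition up to constant factors, and the constants from Theorem~\ref{thm:lower} are very large. We do not know whether there is a single critical width with an explicit asymptotic constant. 2) For graphs with a small spectral gap, such as cycles and grids, our two thresholds differ by a factor of order $1/(1-\lambda)$. 3) The lower bounds and Theorem~\ref{thm:max} also apply to the count in the whole input space. Theorem~\ref{thm:upper}, like the theorem of \cite{hr2}, is for cubes, and we do not determine the whole-space expectation for wide GCNs.

\appendix

\section{Proof of the Upper Bound}

\begin{proof}[Proof of Lemma~\ref{lem:volume}]
Let $\chi$ be the activation pattern of a region containing $x_0\in\Omega_s$. The masked network agrees with the true one at $x_0$. Define an injective linear map $S$ on $\R^d$ by listing the coordinates of $u/s$, followed by $\langle\nabla z,u\rangle/\varepsilon$ for every neuron $z$ of the masked network. Then
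\[
S^\top S=s^{-2}\Bigl(I+\kappa\sum_lP_l\Bigr).
\]
Let $K_\chi=\{u:\|Su\|_\infty\le1\}$. For $x\in x_0+K_\chi$ we have $x\in\Omega_{2s}$ and $\chi\in\mathcal M(x)$.

Vaaler's theorem \cite{vaaler} states that the intersection of $[-1,1]^n$ with any $d$-dimensional linear subspace has volume at least $2^d$. Applied to $SK_\chi$, it gives
\[
\vol K_\chi\ge(2s)^d\det\Bigl(I+\kappa\sum_lP_l\Bigr)^{-1/2}.
\]
So each region meeting $\Omega_s$ contributes at least $1$ to the right side of the lemma.
\end{proof}

\subsection{Determinant Inequalities}

We repeatedly use the fact that for PSD matrices $U_1,\dots,U_n$, the polynomial $\det(\sum_it_iU_i)$ has nonnegative coefficients. To see this, write each $U_i$ as a sum of rank-one PSD matrices and apply the Cauchy--Binet formula. Comparing coefficients gives the classical inequality
\begin{equation}\label{eq:super}
\det(U+Y)+\det(U+Y')\le\det U+\det(U+Y+Y')\qquad(U,Y,Y'\succeq0).
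\end{equation}

\begin{lemma}\label{lem:iid}
Let $Y_1,\dots,Y_N$ be independent copies of a random PSD matrix $Y$ with finite moments. Suppose $B\succeq0$ and $B+N\,\E Y\preceq I$. Then
\[
\E\det\Bigl(B+\sum_jY_j\Bigr)\le(1+\rho)^N,\qquad\text{where }\rho=\E\bigl[\det(I+Y)-1-\tr Y\bigr].
\]
\end{lemma}

\begin{proof}
For $S\subseteq\{1,\dots,N\}$ and $U\succeq0$, consider the polynomial $\det(U+\sum_{j\in S}t_jY_j)$. Let $\Phi_S(U)$ be the sum of the coefficients of those monomials in which every $t_j$, $j\in S$, has degree at least $2$. By nonnegativity of coefficients, $\Phi_S$ is increasing in the PSD order.

Group the monomials of $\det(B+\sum_jt_jY_j)$ by the set $S$ of indices of degree at least $2$. In the group $S$, each coefficient is linear in, or independent of, each $Y_j$ with $j\notin S$. Averaging over these $Y_j$ therefore replaces them by $\E Y$. After this replacement, the coefficients in the group sum to at most
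\[
\Phi_S\bigl(B+(N-|S|)\E Y\bigr)\le\Phi_S(I).
\]

Write $Y_j=V_jV_j^\top$. The coefficient of $\prod_{j\in S}t_j^{a_j}$ in $\det(I+\sum_{j\in S}t_jY_j)$ is the sum of the Gram determinants of all selections of $a_j$ columns from each $V_j$. By Fischer's inequality, the Gram determinant of a union of families is at most the product of their Gram determinants. The coefficient is thus at most $\prod_je_{a_j}(Y_j)$, where $e_a$ is the $a$-th elementary symmetric function of the eigenvalues. Hence
\[
\Phi_S(I)\le\prod_{j\in S}\bigl(\det(I+Y_j)-1-\tr Y_j\bigr).
\]
Take expectations and sum over $S$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:wishart}]
\emph{Case 1: $\vartheta=\max\{1,\lambda^2(1+100k/N)\}$.}
An orthonormal eigenbasis of $\hat A$ splits $J$ into blocks $J_1,\dots,J_D\in\R^{N\times d}$ with $J^\top J=\sum_iJ_i^\top J_i$ and
\[
J^\top(\hat A^2\otimes\Sigma)J=\sum_{j=1}^NY_j,\qquad Y_j=\xi_j\sum_i\lambda_i^2J_i^\top w_jw_j^\top J_i .
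\]
Put $U=J_1^\top J_1$, $U'=\sum_{i\ge2}\lambda_i^2J_i^\top J_i$ and $\beta=50k/N$. Then $N\,\E Y_j=U+U'$ and $U+(1+2\beta)U'\preceq\vartheta J^\top J$. It suffices to prove
\begin{equation}\label{eq:goal}
\E\det\Bigl(B+\sum_jY_j\Bigr)\le\det\bigl(B+U+(1+2\beta)U'\bigr).
\end{equation}

A change of basis of $\R^d$ multiplies both sides by the same positive number, so we may assume $B+U+(1+\beta)U'=I$. Both $U$ and $U'$ have rank at most $k$. Hence $\tr U\le k$ and $\tau:=\tr U'\le k/(1+\beta)$. Since $0\preceq\beta U'\preceq I$, the right side of \eqref{eq:goal} is
\[
\det(I+\beta U')\ge e^{\beta\tau/2}=e^{25k\tau/N}.
\]

We bound the left side by Lemma~\ref{lem:iid}. Let $u=\|J_1^\top w_1\|^2$ and $z=\sum_{i\ge2}\lambda_i^2\|J_i^\top w_1\|^2$. Their means satisfy
\[
\E u\le\frac{2k}N,\qquad \E z=\frac{2\tau}N\le\min\Bigl\{\frac{2k}N,\frac1{25}\Bigr\}.
\]
When $\xi_1=1$, the matrix $Y_1$ is the sum of a PSD matrix of rank at most one and trace $u$, and a PSD matrix of trace $z$. Thus $\det(I+Y_1)\le(1+u)e^z$, and
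\[
\rho\le\tfrac12\E\bigl[(1+u)e^z-1-u-z\bigr]\le\tfrac12\E\bigl[(uz+z^2/2)e^z\bigr].
\]
A nonnegative Gaussian quadratic form $X$ with mean $\mu$ is a convex combination of variables distributed as $\mu g^2$, with $g$ standard normal. Jensen's inequality gives $\E X^3\le15\mu^3$, and $\E e^{3X}\le(1-6\mu)^{-1/2}$ if $\mu<1/6$. By H\"older's inequality with exponents $3,3,3$,
\[
\rho\le\tfrac12\,15^{2/3}\Bigl(\frac{25}{19}\Bigr)^{1/6}\,\E z\,\Bigl(\E u+\frac{\E z}2\Bigr)\le\frac72\cdot\frac{2\tau}N\cdot\frac{3k}N=\frac{21k\tau}{N^2}.
\]
So the left side of \eqref{eq:goal} is at most $e^{21k\tau/N}$, which proves \eqref{eq:goal}.

\emph{Case 2: $\lambda\le1/23$, $\lambda_i^2\le N/(64i)$ for $i\ge2$, and $\vartheta=1$.}
Let $H=\hat A^2\otimes\Sigma$, and let $\ext H=\bigoplus_n\ext^nH$ be its action on the exterior algebra. We have
\[
\det(B+J^\top HJ)=\det B\cdot\tr\bigl(\ext H\cdot\ext(JB^{-1}J^\top)\bigr),
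\]
and $\ext(JB^{-1}J^\top)\succeq0$. It therefore suffices to show $\E\,\ext H\preceq I$.

In an eigenbasis of $\hat A$, we have $H=\Sigma\oplus H'$ with $H'=\bigoplus_{i\ge2}\lambda_i^2\Sigma$. So $\ext H$ is block diagonal with blocks $\ext^n\Sigma\otimes\ext^{n'}H'$. By Cauchy--Binet,
\[
\E\,\ext^n\Sigma=\binom Nn2^{-n}\,n!\Bigl(\frac2N\Bigr)^nI\preceq I .
\]
This settles the blocks with $n'=0$.

Suppose $n'\ge1$. Let $W$ have columns $w_1,\dots,w_N$ and singular values $\omega_1,\dots,\omega_N$, and note that $\Sigma\preceq WW^\top$. If $\|W\|\le16$, then $\|H'\|\le256/529<1/2$, so the block is at most $\frac12\ext^n\Sigma\otimes I$. In all cases the block is at most $\Pi\cdot I$, where
\[
\Pi=\prod_{j=1}^N\prod_{i=1}^D\max\{1,\lambda_i^2\omega_j^2\}.
\]
It remains to show that $\E[\Pi;\ \|W\|>16]\le1/2$.

If $\omega_j\le16$, the inner product over $i$ is at most $256$. If $\omega_j>16$, we use $\omega_j^2\le256e^{\omega_j^2/256}$ for $i=1$, and $\prod_{i\ge1}\max\{1,y/i\}\le e^y$ with $y=N\omega_j^2/64$ for $i\ge2$. The product over $i$ is then at most
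\[
256\,e^{N\omega_j^2/32}\le256\,e^{N(\omega_j-8)^2/8}.
\]
Thus $\Pi\le256^Ne^{N\Psi^2/8}$, where $\Psi^2=\sum_j(\omega_j-8)_+^2$. The number $\Psi$ is the Frobenius distance from $W$ to the set of matrices of operator norm at most $8$.

We use two standard facts \cite{ds}. First, $\E\|W\|\le2\sqrt2$, so this set has probability at least $1/2$. Second, for a Gaussian vector with independent coordinates of variance $v$, the distance to a set of probability at least $1/2$ exceeds $y$ with probability at most $e^{-y^2/(2v)}$. With $v=2/N$, it follows that $N\Psi^2/4$ is stochastically dominated by a standard exponential variable. Since $\|W\|>16$ implies $N\Psi^2/4>16N$,
\[
\E[\Pi;\ \|W\|>16]\le256^N\int_{16N}^\infty e^{-y/2}\,dy=2(256e^{-8})^N<\tfrac12 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Throughout this subsection, $\delta=2^D\varepsilon$.

\begin{proof}[Proof of Lemma~\ref{lem:step}]
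Let $J$ be the Jacobian of $X_\chi^{(l)}$. Then $Q_l=J^\top J$, and $\rank J\le k$ because the first layer factors through $\hat A$. A channel of layer $l+1$ with parameters $(w,b)$ has values
\[
z=\hat AX_\chi^{(l)}(x)w+b\one\in\R^D,
\]
and its gradients satisfy
\[
Y^0(w):=\sum_v\nabla z_v\nabla z_v^\top=J^\top(\hat A^2\otimes ww^\top)J .
\]

The number of consistent mask columns $\psi\in\{0,1\}^D$ for this channel is $2^\nu$, where $\nu=\#\{v:|z_v|\le\varepsilon\}$. Convexity gives $2^\nu\le1+2^D\nu/D$. The density of $b$ is less than $1/2$, so $\E_b\nu\le D\varepsilon$. Hence, for every $w$,
\begin{equation}\label{eq:branch}
\E_b\,2^\nu\le1+\delta .
\end{equation}
This argument also applies to the first layer.

Define a finite measure on pairs $(w,\psi)$ by
\[
\mu(dw,\psi)=\PP(dw)\,\PP_b(\psi\text{ is consistent}).
\]
By \eqref{eq:branch}, its $w$-marginal is at most $1+\delta$ times the law of $w$. Changing $(w,b)$ to $(-w,-b)$ changes $z$ to $-z$. So $\mu$ is invariant under $(w,\psi)\mapsto(-w,\one-\psi)$.

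The contribution of the channel to $\kappa P_{l+1}+\alpha Q_{l+1}$ is $Y(w,\psi)=\sum_v(\kappa+\alpha\psi_v)\nabla z_v\nabla z_v^\top$. It satisfies
\[
Y(w,\psi)+Y(-w,\one-\psi)=(2\kappa+\alpha)Y^0(w).
\]
For any $U\succeq0$, the invariance of $\mu$ and \eqref{eq:super} now give
\begin{align*}
\int\det(U+Y)\,d\mu
&\le\frac12\int\Bigl[\det U+\det\bigl(U+(2\kappa+\alpha)Y^0(w)\bigr)\Bigr]d\mu\\
&\le(1+\delta)\,\E\det\bigl(U+(2\kappa+\alpha)\xi Y^0(w)\bigr),
\end{align*}
where $\xi$ is uniform on $\{0,1\}$ and independent of $w$.

The left side of the lemma equals $\int\det\bigl(B+\sum_jY(w_j,\psi_j)\bigr)d\mu^{\otimes N}$. Applying the last inequality to one channel at a time bounds it by
\[
(1+\delta)^N\,\E\det\bigl(B+(2\kappa+\alpha)J^\top(\hat A^2\otimes\Sigma)J\bigr).
\]
Now apply Lemma~\ref{lem:wishart} to $\sqrt{2\kappa+\alpha}\,J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
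Take $\varepsilon=2^{-D}/(NL)$, so that $(1+\delta)^{NL}\le e$ and $\kappa=4^Ds^2N^2L^2$. Fix $x$. Put $\alpha_L=0$ and $\alpha_l=\vartheta(2\kappa+\alpha_{l+1})$. Then $\kappa+\alpha_1\le2\kappa L\vartheta^L$.

Apply Lemma~\ref{lem:step} for $l=L-1,\dots,1$, with $B=I+\kappa\sum_{i\le l}P_i$ and $\alpha=\alpha_{l+1}$. Then use $Q_1\preceq P_1$. The matrix $P_1=\hat A^2\otimes W_1W_1^\top$ depends on neither $b_1$ nor $\chi^1$, so \eqref{eq:branch} handles the sum over $\chi^1$. We obtain
\[
\E\sum_{\chi\in\mathcal M(x)}\det\Bigl(I+\kappa\sum_lP_l\Bigr)\le e\,\E\det\bigl(I+2\kappa L\vartheta^LP_1\bigr).
\]
The matrix $P_1$ has rank at most $k$ and norm at most $\|W_1\|_F^2$. The latter is a Gaussian quadratic form with mean $2N$, so its $k$-th moment is at most $(2N)^k(2k-1)!!\le(2Nk)^k$. By Minkowski's inequality,
\begin{equation}\label{eq:second}
\E\sum_{\chi\in\mathcal M(x)}\det\Bigl(I+\kappa\sum_lP_l\Bigr)\le e\,\bigl(1+4\kappa kNL\vartheta^L\bigr)^k .
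\end{equation}
Also $\E\#\mathcal M(x)\le e$ by \eqref{eq:branch}. Lemma~\ref{lem:volume} and the Cauchy--Schwarz inequality now give \eqref{eq:upper}.

Suppose $\vartheta=1$, and realize all depths on one infinite sequence of layers. A layer $l\ge2$ is dead (Remark~\ref{rem:dead}) with probability $\pi_0=2^{-N(N+1)}$. For $L\ge2$, let $\mathcal A_L$ be the event that none of the layers $2,\dots,L-1$ is dead. Outside $\mathcal A_L$, the matrix $Z^{(L)}$ does not depend on the input. Hence
\[
R_L\le R_{L-1}+R_L\one_{\mathcal A_L}.
\]
Every layer has at least one consistent mask, so
\[
\E\bigl[\one_{\mathcal A_L}\#\mathcal M(x)\bigr]\le(1+\delta)^{2N}\bigl((1+\delta)^N-\pi_0\bigr)^{L-2}\le e\,(1-\pi_0/e)^{L-2}.
\]
Using this with \eqref{eq:second} in the Cauchy--Schwarz step gives
\[
\E[R_L\one_{\mathcal A_L}]=O\bigl(L^{3k/2}(1-\pi_0/e)^{L/2}\bigr).
\]
This is summable in $L$, so $\sup_L\E R_L<\infty$.
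\end{proof}

\section{Proof of the Lower Bound}

\begin{proof}[Proof of Lemma~\ref{lem:digits}]
The zero sequence is admissible, which proves the lemma for $p=1$. Let $p\ge2$. Let $\mu_1,\dots,\mu_D$ be the moduli of the eigenvalues of $T$, and let $V$ be the span of the eigenvectors with $\mu_i>1$.

For $z_0\in V\cap[-\frac12,\frac12)^D$, define an orbit by $Tz_{l-1}=n_l+z_l$, with $n_l\in\mathbb Z^D$ and $z_l\in[-\frac12,\frac12)^D$. If two orbits have the same integer sequence $(n_l)$, then
\[
\|T^L(z_0-z_0')\|=\|z_L-z_L'\|\le\sqrt D .
\]
So the starting points with a given sequence lie in a translate of the ellipsoid $\{z\in V:\|T^Lz\|\le\sqrt D\}$. The set of all starting points contains the open ball of radius $1/2$ in $V$. Comparing volumes in $V$ shows that at least
\[
(2\sqrt D)^{-D}\prod_i\max\{1,\mu_i\}^L
\]
different integer sequences occur. Choose one orbit for each.

Divide $[-\frac12,\frac12)^D$ into $8^D$ half-open cubes of side $1/8$, and divide $\R^D$ into half-open cubes of side $p$. The \emph{color} of an orbit records the small cube containing each of $z_0,\dots,z_L$ and the large cube containing each of $Tz_0,\dots,Tz_{L-1}$.

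To count colors, let $\mathcal E$ be the ellipsoid with semi-axes $\sqrt D\max\{\mu_i,p\}$ along the eigenvectors of $T$. It contains both $T[-\frac12,\frac12]^D$ and the ball of radius $p\sqrt D$. So every large cube meeting $T[-\frac12,\frac12]^D$ lies in $2\mathcal E$. The ball of radius $\sqrt D$ has volume at most $(2\pi e)^{D/2}$, and $2\sqrt{2\pi e}<9$. There are therefore at most $9^D\prod_i\max\{1,\mu_i/p\}$ such cubes, and at most
\[
8^D\Bigl(72^D\prod_i\max\{1,\mu_i/p\}\Bigr)^L
\]
colors.

Each ratio $\max\{1,\mu_i\}/\max\{1,\mu_i/p\}$ is at least $1$, and at least $m$ of them equal $p$. So some color contains at least $(16\sqrt D)^{-D}(p^m/72^D)^L$ of the chosen orbits. Subtract one fixed orbit of this color from each of them. The differences satisfy the same linear recursion and have distinct integer sequences. They obey $\|z_l\|_\infty\le1/8$ and $\|n_l\|_\infty\le p+1/8$. Since $n_l$ is integral, $\|n_l\|_\infty\le p$.
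\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: a hyperbolic multiple of $\hat A$.}
Choose $K\in[p/\lambda_m,2p/\lambda_m]$ such that $|K\lambda_i-1|>1/(5D)$ for all $i$. This is possible because each $i$ excludes an interval of length at most $3/(5D)$ for $\log K$, and $3/5<\log2$. Put $T=K\hat A$.

Let $\Pi_-$ and $\Pi_+$ be the spectral projections of $T$ for eigenvalues of modulus less than $1$ and greater than $1$. Given $g=(g_0,\dots,g_{L-1})$ with $g_t\in\R^{D\times r}$, define
\[
(\mathcal Gg)_l=\sum_{t=0}^{l-1}T^{l-1-t}\Pi_-g_t-\sum_{t=l}^{L-1}T^{l-1-t}\Pi_+g_t\qquad(0\le l\le L),
\]
where negative powers are taken on the range of $\Pi_+$. Direct substitution and two geometric series give
\begin{equation}\label{eq:green}
(\mathcal Gg)_{l+1}=T(\mathcal Gg)_l+g_l,\qquad\max_l\|(\mathcal Gg)_l\|_F\le10D\max_t\|g_t\|_F .
\end{equation}

\emph{Step 2: the event.}
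Let $q=4p+2$ and define $c_j,t_j$ by
\[
f(y)=\sum_{j=1}^qc_j\sigma(y-t_j):=-\sigma\bigl(y+p+\tfrac12\bigr)+2\sum_{n=-p}^{p}\sigma\bigl(y-n+\tfrac14\bigr)-2\sum_{n=-p}^{p-1}\sigma\bigl(y-n-\tfrac14\bigr).
\]
For integers $|n|\le p$ and $|z|\le1/4$ we have $f(n+z)=z$. Also $|n-t_j|\ge1/4$ for all $j$, and the signs of the numbers $n-t_j$ determine $n$.

In every layer, label $rq$ of the channels by pairs $(i,j)$ with $i\le r$ and $j\le q$, and call them \emph{active}. Put
\[
\eta=10^{-5}/(KD^2r^2p^3).
\]
Let $\mathcal B$ be the event that the following conditions hold.
\begin{itemize}
\item In layer $1$, the target weight from input feature $i$ to channel $(i,j)$ is $K/s$, and all other target weights are $0$. The target bias is $-t_j$ for channel $(i,j)$ and $-1$ for inactive channels. All weights are within $\eta/s$ of their targets, and all biases are within $\eta$ of theirs.
\item In layers $2,\dots,L$, the target weight from $(i',j')$ to $(i,j)$ is $Kc_{j'}$ if $i'=i$ and $0$ otherwise. The target bias of $(i,j)$ is $-t_j$. These parameters are within $\eta$ of their targets.
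\item In layers $2,\dots,L$, each inactive channel has a negative bias and negative weights from all active channels.
\end{itemize}

The first condition has positive probability, independent of $L$. In a later layer, a weight is within $\eta$ of a value $y$ with probability at least $\frac\eta2e^{-N(y^2+\eta^2)/2}$. An active bias is within $\eta$ of its target with probability at least $\frac\eta2e^{-(p+1)^2/2}$. So the negative logarithm of the probability of the conditions on that layer is at most
\[
(r^2q^2+rq)\log\frac2\eta+2NK^2rq^2+\frac N2r^2q^2\eta^2+\frac{rq(p+1)^2}2+(rq+1)N\log2 .
\]
Since $q\le6p$, $K\le2p/\lambda_m$ and $rp\le N$, this is at most $r\Gamma$ for a suitable absolute $C_0$. Hence $\PP(\mathcal B)\ge ce^{-r\Gamma L}$.

\emph{Step 3: shadowing.}
Fix parameters in $\mathcal B$. Choose any ordered $r$-tuple of admissible sequences for $T$, and arrange them as columns. This gives $n_l,z_l\in\R^{D\times r}$ with $Tz_{l-1}=n_l+z_l$. We will find an input in $\Omega_s$ at which every inactive neuron is negative, and the neuron of channel $(i,j)$ at node $v$ in layer $l$ has the strict sign of $(n_l)_{vi}-t_j$. Different tuples then give different regions, and Lemma~\ref{lem:digits} finishes the proof.

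Let $\mathcal K$ be the compact convex set of sequences $\zeta=(\zeta_0,\dots,\zeta_L)$ with $\|\zeta_l-z_l\|_F\le1/16$ for all $l$. Their entries have modulus at most $3/16$. For $\zeta\in\mathcal K$, let $H^0\in\Omega_s$ be $s\zeta_0$ padded with zero columns. For $l\ge1$, define $H^l\in\R^{D\times N}$ to be zero in the inactive columns, and set
\[
H^l_{v,(i,j)}=\sigma\bigl((n_l+\zeta_l)_{vi}-t_j+E^l_{v,(i,j)}\bigr),\qquad E^l=\hat AH^{l-1}W_l'+\one b_l'^{\,\top}.
\]
Here $W_l'$ and $b_l'$ are the deviations of the parameters from their targets, set to zero where no target was specified.

The row sums of $\hat A$ are at most $\sqrt D$. By induction on $l$, the entries of $H^l$ for $l\ge1$ lie in $[0,2p+1]$, and those of $E^l$ have modulus at most
\[
\eta\bigl(1+\sqrt D\,rq(2p+1)\bigr)\le\eta':=25\sqrt D\,rp^2\eta<\tfrac1{16}.
\]

Put $\rho_0=0$, and for $l\ge1$ define $\rho_l\in\R^{D\times r}$ by
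\[
(\rho_l)_{vi}=\sum_jc_jH^l_{v,(i,j)}-(\zeta_l)_{vi}.
\]
Since $f(n_l+\zeta_l)=\zeta_l$ entrywise and $|c_j|\le2$, the entries of $\rho_l$ have modulus at most $2q\eta'\le12p\eta'$. Therefore
\[
10D\,\|T\rho_l\|_F\le10D\cdot K\sqrt{Dr}\cdot12p\eta'\le0.03<\tfrac1{16}.
\]
By \eqref{eq:green}, the continuous map $\zeta\mapsto z+\mathcal G(T\rho_0,\dots,T\rho_{L-1})$ sends $\mathcal K$ into itself. Brouwer's theorem gives a fixed point. By \eqref{eq:green} again, it satisfies
\begin{equation}\label{eq:fixed}
n_{l+1}+\zeta_{l+1}=T(\zeta_l+\rho_l)\qquad(0\le l<L).
\end{equation}

Run the network on $X^{(0)}=H^0$ for this fixed point. We claim that $X^{(l)}=H^l$ for all $l$. Suppose this holds for some $l<L$. By the choice of targets and \eqref{eq:fixed},
\[
Z^{(l+1)}_{v,(i,j)}=\bigl(T(\zeta_l+\rho_l)\bigr)_{vi}-t_j+E^{l+1}_{v,(i,j)}=(n_{l+1}+\zeta_{l+1})_{vi}-t_j+E^{l+1}_{v,(i,j)} .
\]
The inactive neurons of layer $1$ are at most $-1+\eta'$. Those of later layers are negative by the third condition of $\mathcal B$, because $\hat AH^l$ is nonnegative and vanishes in the inactive columns. This proves the claim. Finally, $3/16+\eta'<1/4$, so the displayed neuron has the strict sign of $(n_{l+1})_{vi}-t_j$, as required.
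\end{proof}

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:max}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The hypothesis $\lambda^2\le aF/D$ gives $k\lambda^2\le aN_0F$.

(i) If $N\ge100aN_0F/\gamma$, then $\lambda^2(1+100k/N)\le(1-\gamma)+\gamma=1$. If instead $\lambda\le1/23$ and $N\ge64aF$, then $N\ge64D\lambda^2\ge64i\lambda_i^2$ for all $i\ge2$. In both cases $\vartheta=1$, and Theorem~\ref{thm:upper} applies.

(ii) Let $x=\min\{N,F/N\}$. By taking $C$ large, we may assume that $x$ exceeds any given constant depending on $a$. Note that $D\ge F\ge x^2\ge4$.

For the upper bound, \eqref{eq:trivial} with $y=1/N$ gives $\overline h\le DN_0\log N+D$. Theorem~\ref{thm:upper} gives
\[
\overline h\le\frac k2\log\vartheta\le\frac{DN_0}2\log\Bigl(1+\frac{100aN_0F}N\Bigr).
\]
The smaller of these two bounds is at most $CD\log x$.

For the lower bound, let $m$ be the number of indices with $\lambda_i^2\ge F/(2D)$. Then
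\[
F\le1+m\,\frac{aF}D+\frac F2,
\]
so $m\ge D/(4a)$. Apply Theorem~\ref{thm:lower} with this $m$, with $r=1$, and with $p=\lfloor x^{1/5}\rfloor$. For large $x$ we have $4p+2\le N$ and
\[
\Gamma\le C_0\bigl(2Dx^{-1/5}+D^{1/5}\log(2D^3)\bigr)\le D .
\]
Hence, once $x$ is large in terms of $a$,
\[
\underline h\ge\frac D{4a}\log p-D(1+\log72)\ge\frac D{40a}\log x .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:max}]
The upper bound is \eqref{eq:trivial} with $y=N_0/N$.

For the lower bound, take $r=N_0$ and $p=\lfloor N/(6N_0)\rfloor\ge N/(12N_0)$. Let $m\ge1$ be the number of eigenvalues of $I+A$ of modulus at least $1/p$. The product of the $D^*$ nonzero eigenvalues of $I+A$ is, up to sign, a coefficient of its characteristic polynomial. It is therefore a nonzero integer. All these eigenvalues have modulus at most $\Delta+1$, so $1\le p^{-(D^*-m)}(\Delta+1)^D$. Equivalently,
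\[
m\log p\ge D^*\log p-D\log(\Delta+1).
\]
From $I+A=M^{1/2}\hat AM^{1/2}$ and $\|M\|\le\Delta+1$ we get $\lambda_m\ge1/(p(\Delta+1))$. With $\Delta,N_0,N$ fixed, it follows that $\Gamma=O(\log D)$, so $\Gamma\le D$ for large $D$. Theorem~\ref{thm:lower} then gives
\[
\underline h\ge k\log\frac N{12N_0}-DN_0\bigl(\log(\Delta+1)+\log72+1\bigr).
\]
The result follows from $k\le DN_0$ and $\log12+\log72+1<8$.
\end{proof}

\end{document}
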